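# Below the Discernibility Margin: Shortlists in Byzantine Federated Bandits and the Clients They Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated multi-armed bandits (FMAB), heterogeneous clients help a server find a globally good arm. Saday, Demirel, Yıldırım and Tekin showed that $O(\log K)$ clients suffice to find a $\beta$-optimal arm among $K$ despite a fraction $\lambda$ of Byzantine clients, provided that $\beta$ exceeds a discernibility margin. We determine how far arm elimination can go below this margin when the model noise is i.i.d. with an unknown $\sigma_c$-subgaussian law. Let $z=(\sigma_c/\beta)\log\frac1{1-\lambda}$ and $N=e^{2z^2}$. Up to powers of $z$, the shortest list that reliably contains a $\beta$-optimal arm has $N$ arms, however large $K$ becomes. Finding it takes $N\log K$ clients if the attackers cannot see the honest data, and $N^2\log K$ clients if they can. The lower bounds cover all interactive protocols and come, in the second case, from a new decoy attack. A greedy algorithm with one communication round attains all three bounds, for every $\lambda\in(0,1)$. For Gaussian noise the same results hold with $N=e^{z^2/2}$, and for $\lambda<1/2$ we find the optimal list size up to a factor $1+o(1)$.

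**Impact Statement.** A federated system that cannot name a winner under attack can still narrow a large catalogue to a bounded set of finalists. This paper quantifies the participation that this requires. It also shows that confidentiality supports robustness: exposing honest data to the attackers squares the accuracy-dependent factor in the size of the cohort.

## I. Introduction

In best arm identification, a learner samples $K$ arms and must return one whose mean is within $\beta$ of the best. In the FMAB model of Shi and Shen [2], the sampling is done by clients whose local means are noisy copies of the global means. The server must therefore average over clients as well as over pulls.

Byzantine clients limit what averaging can achieve. The Fed-MoM-UCB algorithm of Saday et al. [1] tolerates them when $\beta$ exceeds a discernibility margin $\omega=\Omega(\sigma_c\sqrt\lambda)$. It promises nothing about arms with smaller gaps, and recruiting more clients does not reduce $\omega$. Some margin is unavoidable if a single arm must be returned [3]. Two questions remain. How many arms can the attackers keep in contention below the margin? How many clients does it take to eliminate the others?

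Our main contributions are as follows.

- We propose Fed-Capture, which returns $\tilde O(N)$ arms including a $\beta$-optimal one. It needs no knowledge of the noise law beyond its subgaussian parameter (Section IV, Theorem 1).
- We prove that this list size is optimal and that $\tilde\Theta(N\log K)$ clients are necessary and sufficient against attackers who do not see the honest data (Theorem 2).
- As our main result, we prove that attackers who see the honest data, as [1] permits, raise this number to $\tilde\Theta(N^2\log K)$. This remains true for lists as long as $K^{1/3}$ (Theorem 3, Corollary 1).
- We find the exact asymptotic list size for Gaussian noise (Theorem 4). We also show that neither half of the i.i.d. assumption can be dropped (Section VI).

## II. Related Work

**Table I. Guarantees for fixed $\lambda$ and confidence.**

| Study | Model noise | Accuracy | List size | Clients |
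|---|---|---|---|---|
| Fed-MoM-UCB [1] | subgaussian | fixed $\beta>\omega$ | $1$ | $O(\log K)$ |
| Algorithm of [7] | i.i.d. Gaussian | $\beta\to0$ | $e^{O(z^2)}$ | $K^{O(z^2)}+\exp(e^{O(z^2)})$ |
| This paper, blind attackers | i.i.d., unknown law | $\beta\to0$ | $\tilde\Theta(N)$ | $\tilde\Theta(N\log K)$ |
| This paper, informed attackers | i.i.d., unknown law | $\beta\to0$ | $\tilde\Theta(N)$ | $\tilde\Theta(N^2\log K)$ |

### A. Robust Multi-armed Bandits

Altschuler, Brunel and Malek [3] study bandits with contaminated pulls and identify the best arm up to an unavoidable bias. Mitra, Hassani and Pappas [4] consider Byzantine clients that hold different sets of arms. To get below the bias, we use the fact that in FMAB the same clients are honest on every arm.

### B. Robust Estimation

List-decodable estimation returns several candidates, one of which is accurate [5], [6]. The closest work is that of Chen, Compton, Kane and Li [7]. For Gaussian data with an honest fraction $\alpha$, they show that a list of $\exp(\Theta(\log^2(1/\alpha)/\varepsilon^2))$ vectors is necessary and sufficient to approximate the mean within Euclidean distance $\varepsilon$. Taking the best coordinate of each vector gives the second row of Table I. The existence of bounded shortlists for Gaussian noise therefore follows from their work. We handle unknown noise laws, identify the constant in the exponent, and determine the number of clients.

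Adaptive and oblivious adversaries are known to need different sample sizes in other tasks. Canonne et al. [8] prove a polynomial separation for mean testing. Blanc and Valiant [9] prove a general equivalence up to polynomial factors, and a nearly quadratic separation for adversaries that delete samples. Our separation is quadratic in $N$ and holds at every fixed $\lambda$, with attackers who only add data.

Several of our tools are borrowed. The selection step resembles the greedy Monroe rule [10] and Greedy Capture [11]. Extreme quantiles are used for robust inference by Luo and Gao [12]. Our hardest noise law is a variant of the truncated Laplace law from differential privacy [13]. Theorem 3 uses the second moment method for planted submatrices [14]. Theorem 4 uses the disjoint-region counting of [6], [7].

### C. Motivating Example

Suppose that many laboratories screen a large library of compounds and that some of them falsify their results. A follow-up trial can accommodate only a limited number of compounds. The coordinator then needs a shortlist that contains a nearly best compound, and must decide how many laboratories to recruit.

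## III. Problem Formulation

### A. Federated MAB Setup

There are $K\ge2$ arms with global means $\mu_k$, and $k^*$ denotes a best arm. Arm $k$ is *$\beta$-optimal* if $\mu_k\ge\mu_{k^*}-\beta$, and *$\beta$-suboptimal* otherwise. As in [1], the server recruits $M$ clients at the start. Client $m$ has local means $\mu_{m,k}=\mu_k+\xi_{m,k}$. A pull returns the local mean plus sampling noise, which is i.i.d. across pulls and independent of $\xi$.

**Assumption 1.** The variables $\xi_{m,k}$ are i.i.d. across clients and arms.

We call $X$ $\rho$-subgaussian if $\mathbb Ee^{tX}\le e^{\rho^2t^2/2}$ for all real $t$. We consider two models.

- In the *subgaussian model*, the model noise and sampling noise have unknown laws that are $\sigma_c$- and $\sigma$-subgaussian, respectively.
- In the *Gaussian model*, which is used in the experiments of [1], they are $\mathcal N(0,\sigma_c^2)$ and $\mathcal N(0,\sigma^2)$.

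The server knows $\sigma_c$ and $\sigma$.

### B. Byzantine Clients

**Assumption 2.** The server knows $\lambda\in(0,1)$. With $\alpha=1-\lambda$, the set $H$ of honest clients satisfies $|H|\ge\alpha M$. It is chosen independently of the noise, possibly at random.

Byzantine clients know the global means, the noise laws and the algorithm, and they may collude. They are *blind* if they observe only the server's messages to them. They are *informed* if they also observe the honest clients' local means and rewards.

### C. Shortlists

An algorithm is *$(\beta,\delta,L)$-correct* if it outputs a set $\mathcal L$ of at most $L$ arms that contains a $\beta$-optimal arm with probability at least $1-\delta$, for every instance and every permitted attack. The case $L=1$ is the PAC objective of [1]. Define
$$
a=\log\frac1\alpha,\qquad z=\frac{a\sigma_c}{\beta},\qquad
N=\begin{cases}e^{2z^2}&\text{in the subgaussian model,}\\ e^{z^2/2}&\text{in the Gaussian model.}\end{cases}
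$$

Throughout, $\lambda,\delta\in(0,1)$ are fixed and $z$ is sufficiently large in terms of them. Implied constants depend only on $\lambda$ and $\delta$. A tilde, as in $\tilde O$, hides a fixed power of $z$, and never hides any dependence on $K$. We rescale so that $\sigma_c=1$ and set $\eta=\beta^2$. We write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and upper tail.

## IV. Fed-Capture Algorithm

### A. Client Side

Each client pulls each arm $s=\max\{1,\lceil\sigma^2/\beta^2\rceil\}$ times and reports its sample means. An honest report is $U_{m,k}=\mu_k+Y_{m,k}$. The errors $Y_{m,k}$ are i.i.d. and $\rho$-subgaussian, where $\rho^2=1+\sigma^2/s\le1+\beta^2$.

### B. Server Side

The server makes each selected arm use up a quota of its strongest supporters. At a suitable point in the tail, a $\beta$-suboptimal arm has less than $\alpha$ times as many honest supporters as the best arm. Byzantine clients must fill the rest of its quota, so they are used up faster than honest clients. Since the suitable point is unknown, the server tries a grid of tail levels, down to the level $p_*$ given in Lemma 1.

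**Algorithm 1: Fed-Capture (server side).** For each $p\in\{1,1-\eta,(1-\eta)^2,\dots\}$ with $p>(1-\eta)p_*$, run the following pass, breaking ties by index.

1. Set $r=(1-\eta)\alpha p$, and let $n$ be the least integer with $(1-r)^n\le\eta/4$. Mark all clients active and all arms unselected.
2. For $j=1,\dots,n$:
   - Set $q_j=\lceil(1-\eta/2)\alpha pM(1-r)^{j-1}\rceil$.
   - End the pass if fewer than $q_j$ clients are active or all arms are selected.
   - Score each unselected arm by its $q_j$-th largest report among active clients.
   - Select the arm with the highest score. Deactivate the $q_j$ active clients with the largest reports on it.

Output the union of the arms selected in all passes.

## V. Theoretical Analysis

### A. Preliminary Technical Results

The first lemma says that every admissible tail falls steeply somewhere above level $\tilde\Omega(1/N)$. The second exhibits a law for which this level cannot be improved. Both are proved in the Appendix.

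**Lemma 1 (A steep point of the tail).** Let $b=\beta/\rho$, $\theta=(1-\eta)^2\alpha$ and $a'=\log(1/\theta)$. Set $p_*=\theta^2(1+b^{-2})^{-2}e^{-2(a'/b)^2}$ in the subgaussian model and $p_*=\bar\Phi(a'/b)$ in the Gaussian model. Then $p_*=\tilde\Theta(1/N)$, and there is an $x$ such that the error $Y$ of an honest report satisfies
$$
\mathbb P(Y\ge x)\ge p_*,\qquad \mathbb P(Y\ge x+\beta)\le\theta\,\mathbb P(Y\ge x).
$$

**Lemma 2 (A hard noise law).** Let $\beta'=\beta(1+\beta^2)$. Each model admits a positive model noise density $f$ such that, with $g=f(\cdot-\beta')$ and $\mathcal X=\{x:\alpha g(x)>(1-\eta)f(x)\}$,
$$
\kappa:=\int_{\mathcal X}\frac{g^2}{f}=O(z^4/N).
$$

In all our attacks, each Byzantine client picks a false row of local means and then follows the protocol with simulated rewards. The output of any protocol, however many pulls and rounds it uses, is then a randomized function of the $M\times K$ matrix of local means. We write $R^M(k\in\mathcal L)$ for the probability that it lists $k$ when the rows are i.i.d. with law $R$.

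Let $w=\inf_{M\ge1}\mathbb P(\mathrm{Bin}(M,\alpha)\ge\alpha M)$. These probabilities are positive and tend to $1/2$, so $w>0$.

**Lemma 3 (Camouflage).** Let $P$ and $R$ be laws on $\mathbb R^K$ with $R\ge\alpha P$, and let the honest rows be i.i.d. with law $P$. There is a blind attack under which the law of the matrix is at most $R^{\otimes M}/w$. The law of $H$ in this attack depends only on $M$ and $\alpha$.

*Proof.* Write $R=\alpha P+\lambda Q$. Make each client honest independently with probability $\alpha$, and draw the Byzantine rows from $Q$. The matrix has law $R^{\otimes M}$. Now condition on $|H|\ge\alpha M$, which has probability at least $w$. ∎

Suppose that $P$ is the law of an honest row in an instance whose only $\beta$-optimal arm is $k$. By Lemma 3, every algorithm that is correct against blind attackers satisfies
$$
R\ge\alpha P\quad\Longrightarrow\quad R^M(k\in\mathcal L)\ge w(1-\delta).\tag{1}
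$$

### B. Correctness and Client Complexity

Take $x$ from Lemma 1, and consider the pass with the largest $p\le\mathbb P(Y\ge x)$. Since $p>(1-\eta)\mathbb P(Y\ge x)$, this pass is run, and
$$
\mathbb P(Y\ge x)\ge p,\qquad \mathbb P(Y\ge x+\beta)\le r.\tag{2}
$$
For a set $T$ of $\beta$-suboptimal arms with $|T|<n$, define
$$
H_T=\{m\in H:Y_{m,k}<x+\beta\text{ for all }k\in T\},\qquad Z_T=|\{m\in H_T:Y_{m,k^*}\ge x\}|.
$$
Call $T$ *deficient* if $Z_T<(1-\eta/2)\alpha pM(1-r)^{|T|}$.

**Lemma 4 (Capture).** If this pass selects no $\beta$-optimal arm, then some initial segment of its selections, possibly empty, is deficient.

*Proof.* Suppose that no $\beta$-optimal arm is selected and no initial segment is deficient. We show by induction that every step $j\le n$ is completed, with a winning score of at least $\mu_{k^*}+x$.

Let $T$ consist of the first $j-1$ selections. Every deactivated client reported at least $\mu_{k^*}+x$ on some arm of $T$. A client in $H_T$ reports less than $\mu_k+x+\beta<\mu_{k^*}+x$ on every $k\in T$, so it is still active. As $T$ is not deficient, $Z_T\ge q_j$. Hence the unselected arm $k^*$ scores at least $\mu_{k^*}+x$, which completes the induction.

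The pass therefore deactivates
$$
\sum_{j=1}^nq_j\ge(1-\eta/2)\alpha pM\,\frac{1-(1-r)^n}{r}\ge\frac{(1-\eta/2)(1-\eta/4)}{1-\eta}M>M
$$
clients, which is impossible. ∎

**Theorem 1 (Upper bounds).** Fed-Capture is $(\beta,\delta,\tilde O(N))$-correct with $M=\tilde O(N\log K)$ clients against blind attackers, and with $M=\tilde O(N^2\log K)$ clients against informed attackers.

*Proof.* There are at most $2+\eta^{-1}\log(1/p_*)=\tilde O(1)$ passes. Each has $1/p=\tilde O(N)$ and $n\le1+r^{-1}\log(4/\eta)=\tilde O(N)$. This bounds the list size.

For correctness, we use the bound $\mathbb P(Z<(1-t)\mathbb EZ)\le e^{-t^2\mathbb EZ/2}$ for binomial $Z$. There are at most $K^n$ sets $T$, and each satisfies $(1-r)^{|T|}>\eta/4$.

*Informed attackers.* Given $H$, the variable $Z_T$ is binomial. By (2), its mean is at least $\alpha pM(1-r)^{|T|}$. So the probability that any set is deficient is at most
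$$
K^n\exp(-\eta^3\alpha pM/32).
$$
This is at most $\delta$ for some $M=\tilde O(N^2\log K)$, and Lemma 4 applies.

*Blind attackers.* Except with probability $K^n\exp(-\eta^3\alpha M/128)$,
$$
|H_T|\ge(1-\eta/4)\alpha M(1-r)^{|T|}\quad\text{for all }T.\tag{3}
$$
Condition on $H$ and on all reports except the honest reports on $k^*$, and suppose that (3) holds. The attackers are blind, so the honest errors $Y_{m,k^*}$ remain i.i.d. with their original law.

Run the pass with arm $k^*$ deleted. Its selections are now fixed, and the real pass makes the same selections until it selects $k^*$. By Lemma 4, only the at most $n$ initial segments $T$ of this fixed sequence matter. For each, $Z_T$ is binomial with mean at least $p|H_T|\ge\alpha pM\eta/8$. Since $(1-\eta/4)^2\ge1-\eta/2$, deficiency requires $Z_T<(1-\eta/4)\mathbb EZ_T$. The total failure probability is thus at most
$$
K^n\exp(-\eta^3\alpha M/128)+n\exp(-\eta^3\alpha pM/256).
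$$
This is at most $\delta$ for some $M=\tilde O(N\log K)$. ∎

Each selection takes $O(MK)$ comparisons, so the server runs in time $\tilde O(NMK)$.

### C. Lower Bounds

Take $f$, $g$, $\mathcal X$ and $\kappa$ from Lemma 2. For large $z$ we have $\kappa<\eta<\lambda$. In *instance $k$*, the model noise has density $f$, arm $k$ has mean $\beta'$, and all other arms have mean $0$. Only arm $k$ is $\beta$-optimal. Let $P_k$ be the density of an honest row in this instance, and let $P_0=f^{\otimes K}$.

Put $u=g\mathbf 1_{\mathcal X}$ and $v=\int u$. Since $g>f$ on $\mathcal X$, we have $v\le\kappa$. Hence $\tilde f=(1-v/\eta)f+u/\eta$ is a density, and
$$
\alpha(g-u)\le(1-\eta)f,\qquad u\le\eta\tilde f,\qquad \chi:=\int\frac{(\tilde f-f)^2}{f}=\frac{\kappa-v^2}{\eta^2}\le\frac{\kappa}{\eta^2}.\tag{4}
$$
For $A\subseteq[K]$, define the row density
$$
R_A(x)=(1-\eta)P_0(x)+\eta\prod_{j\in A}\tilde f(x_j)\prod_{j\notin A}f(x_j).
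$$

**Theorem 2 (Blind attackers).** Every algorithm that is $(\beta,\delta,L)$-correct against blind attackers satisfies
$$
L\ge w(1-\delta)\min\{K,\lfloor\eta/\kappa\rfloor\},\qquad M\ge\frac1\kappa\log\frac{w^2(1-\delta)^2K}{L}.
$$

*Proof.* Let $n=\min\{K,\lfloor\eta/\kappa\rfloor\}$. By (4),
$$
\alpha P_k(x)\le(1-\eta)P_0(x)+u(x_k)\prod_{j\ne k}f(x_j).
$$
Thus $\int\max_{k\le n}\alpha P_k\le1-\eta+n\kappa\le1$, and a single law $R$ dominates $\alpha P_k$ for all $k\le n$. Summing (1) over these $k$ gives the first bound.

Next, $R_{\{k\}}\ge\alpha P_k$ by (4), and $\int R_{\{k\}}^2/P_0=1+\eta^2\chi\le e^\kappa$. By (1) and the Cauchy–Schwarz inequality,
$$
w^2(1-\delta)^2\le R_{\{k\}}^M(k\in\mathcal L)^2\le e^{M\kappa}P_0^M(k\in\mathcal L).
$$
The right side averages to at most $e^{M\kappa}L/K$ over $k\in[K]$, which gives the second bound. ∎

We now describe the idea of the decoy attack. Call an honest client a *witness* if its local mean for the best arm lies in $\mathcal X$. There are roughly $M/N$ witnesses, and all other honest clients can be camouflaged as noise. On a typical other arm, roughly $M/N^2$ witnesses also take a value in $\mathcal X$. If this number is well below $\log K$, some arms have many more such coincidences by chance. The attackers adopt these arms as decoys and supply false witnesses for them, until the best arm and the decoys look alike.

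**Theorem 3 (Informed attackers).** Let $\epsilon=(1-\delta)/4$. Every algorithm that is $(\beta,\delta,L)$-correct against informed attackers satisfies
$$
M\ge\frac{\epsilon\eta^2}{\kappa^2}\log\frac{w^2\epsilon^4K}{8L^2}.
$$

*Proof.* Suppose that the bound fails, so that the logarithm is positive. Let $n=\lceil L/(w\epsilon)\rceil\le2L/(w\epsilon)$. Then $K\ge n$, and $B:=\lfloor K/n\rfloor\ge K/(2n)$. With $d=M\kappa/\epsilon$, (4) gives
$$
e^{d\chi}\le\frac{w^2\epsilon^4K}{8L^2}\le\frac{\epsilon^2B}{n}.\tag{5}
$$
Fix $n$ disjoint blocks of $B$ arms each.

*Step 1: An ideal experiment.* Form $A$ by choosing one arm uniformly and independently from each block, and choose $k$ uniformly from $A$. Define a row law $P_{k,A}$ as follows. First draw $x_k$ from $g$. If $x_k\in\mathcal X$, draw the coordinates in $A\setminus\{k\}$ independently from $\tilde f$. Draw all remaining coordinates independently from $f$.

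By (4), the first term of $R_A$ dominates $\alpha P_{k,A}$ where $x_k\notin\mathcal X$, and the second term dominates it where $x_k\in\mathcal X$. Generate $H$ and the matrix by Lemma 3, with $P=P_{k,A}$ and $R=R_A$. Since $R_A$ is the same for all $k\in A$,
$$
\mathbb P_{\rm ideal}(k\in\mathcal L\mid A)\le\frac1{wn}\sum_{j\in A}R_A^M(j\in\mathcal L)\le\frac{L}{wn}\le\epsilon.\tag{6}
$$

*Step 2: The honest rows have nearly the correct law.* Fix $(k,H)$. We compare the ideal law of the honest rows, averaged over $A$, with $P_k^{\otimes|H|}$. Column $k$ has the same law in both. It determines the witness set $S=\{m\in H:x_{m,k}\in\mathcal X\}$. Since $\mathbb E|S|\le M\kappa$, Markov's inequality gives $\mathbb P(|S|>d)\le\epsilon$.

Given column $k$, the likelihood ratio of the other columns is
$$
\Lambda=\mathbb E_A\prod_{m\in S}\ \prod_{j\in A\setminus\{k\}}\frac{\tilde f(x_{m,j})}{f(x_{m,j})}.
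$$
Let $A'$ be an independent copy of $A$ given $k$. Then $J=|A\cap A'|-1$ has law $\mathrm{Bin}(n-1,1/B)$. If $|S|\le d$, the conditional second moment of $\Lambda$ under $P_k^{\otimes|H|}$ satisfies
$$
\mathbb E\Lambda^2=\mathbb E(1+\chi)^{|S|J}\le\left(1+\frac{e^{d\chi}}{B}\right)^{n-1}\le e^{\epsilon^2}\le1+2\epsilon^2,
$$
where we used (5). The conditional total variation distance is then at most $\frac12(\mathbb E\Lambda^2-1)^{1/2}\le\epsilon$. So the two laws of the honest rows are within total variation distance $2\epsilon$.

*Step 3: The real attack.* Draw $(k,H)$ as in the ideal experiment and run instance $k$, so that the honest rows are i.i.d. with law $P_k$. The attackers observe these rows. They draw their own rows from the ideal conditional law given $k$, $H$ and the honest rows. For each $k$, this is a permitted informed attack.

Both experiments produce the Byzantine rows and the output through the same conditional law. By Step 2, their joint laws are within total variation distance $2\epsilon$. Together with (6), this gives $\mathbb P_{\rm real}(k\in\mathcal L)\le3\epsilon<1-\delta$. The algorithm therefore fails on some instance. ∎

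**Corollary 1 (Optimality).** The following hold in both models.

1. For $K\ge N$, the least achievable list size is $\tilde\Theta(N)$, even with no limit on the number of clients.
2. For every $L$ between the list size in Theorem 1 and $K^{1/3}$, the least number of clients of a $(\beta,\delta,L)$-correct algorithm is
$$
\tilde\Theta(N\log K)\ \text{ against blind attackers},\qquad\tilde\Theta(N^2\log K)\ \text{ against informed attackers}.
$$

*Proof.* Combine Theorems 1–3 with $1/\kappa=\tilde\Omega(N)$ and $\eta=a^2/z^2$. In part 2, $K\ge L^3$ is large, so both logarithms in the lower bounds are at least $\frac14\log K$. ∎

**Remark 1.** By Theorem 2, any protocol with $M\le1/\kappa$ must keep a constant fraction of all arms. Thus $\tilde\Omega(N)$ clients are needed before elimination can reach $o(K)$ arms, regardless of the number of pulls.

For Gaussian noise, the list size can be determined precisely. Let $L^*$ be the least $L$ such that, for every $K$, some algorithm is $(\beta,\delta,L)$-correct. The next theorem is proved in the Appendix, with no claim of computational efficiency.

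**Theorem 4 (Exact Gaussian list size).** In the Gaussian model with $\lambda<1/2$, against either kind of attacker,
$$
L^*=(1+o(1))\,(1-\delta)\,e^{-\gamma}\sqrt{\frac{2\pi}{1-\lambda}}\;z\,e^{z^2/2}\qquad\text{as }\beta\to0,
$$
where $\gamma$ is Euler's constant.

## VI. Scenarios Without a Shortlist

The analysis in [1] does not need Assumption 1. The next two examples show that bounded shortlists need both of its parts. In each, one law $R$ dominates $\alpha P_k$ for all $k\in[K]$, where $P_k$ is a row law under which arm $k$ leads all others by $\Delta$. Summing (1) then gives $L\ge w(1-\delta)K$ for every $\beta<\Delta$ and every $M$.

### A. Scenario 1: Independent Noise With Different Laws

Let the local means be independent signs. Under $P_k$, sign $k$ has mean $\Delta=\min\{1,\lambda/\alpha\}$ and the others have mean $0$. The model noise is $1$-subgaussian by Hoeffding's lemma. If $R$ is uniform on $\{-1,1\}^K$, then $\alpha P_k\le\alpha(1+\Delta)R\le R$.

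### B. Scenario 2: Dependent Noise With a Common Law

Let $Z=|G+\Delta/2|$ with $G$ standard normal, and choose $\Delta>0$ so that $\mathbb Ee^{\Delta Z}=1/\alpha$. Given $Z$, the local means of a client are independent and take the values $\pm Z$. Under $P_0$, each equals $Z$ with probability $1/(1+e^{\Delta Z})$. Under $P_k$, this probability becomes $e^{\Delta Z}/(1+e^{\Delta Z})$ for arm $k$ only.

Since $\phi(Z-\Delta/2)/\phi(Z+\Delta/2)=e^{\Delta Z}$, arm $k$ has marginal law $\mathcal N(\Delta/2,1)$ and the others have law $\mathcal N(-\Delta/2,1)$. Every model noise variable is therefore standard normal. Nevertheless, the probability law $R=\alpha e^{\Delta Z}P_0$ dominates every $\alpha P_k$.

A guarantee that uses only the marginal noise laws, as the guarantee of Fed-MoM-UCB does, thus cannot yield bounded shortlists for small $\beta$.

## VII. Conclusion and Future Work

With i.i.d. model noise, arms can be eliminated arbitrarily far below the discernibility margin, until $\tilde\Theta(N)$ remain. This takes $\tilde\Theta(N\log K)$ clients against blind attackers and $\tilde\Theta(N^2\log K)$ against informed ones, and one communication round suffices. Our results leave open the hidden powers of $z$, the regime in which $\lambda$ vanishes with $\beta$, and the power of informed attackers when $L$ exceeds $\sqrt K$.

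## Appendix

### Proof of Lemma 1

We have $a'/b=z(1+O(\beta^2))$, so $(a'/b)^2=z^2+O(1)$ and $p_*=\tilde\Theta(1/N)$ in both models. In the Gaussian model, take $x=\rho a'/b$ and use $\bar\Phi(y+b)\le e^{-by}\bar\Phi(y)$ with $y=a'/b$.

In the subgaussian model, let $t_j=\mathbb P(Y\ge(j-1)\beta)$ for $j\ge0$. Cantelli's inequality gives $t_0\ge(1+b^{-2})^{-1}$. For $j\ge1$, the subgaussian tail bound gives $t_j\le e^{-(j-1)^2b^2/2}$. Hence there is a first $J\ge0$ with $t_{J+1}\le\theta t_J$, and it satisfies $t_J\ge\theta^Jt_0$. Take $x=(J-1)\beta$. It remains to show that $t_J\ge p_*$, which is immediate if $J=0$.

Otherwise, put $y=J-1$ and $E=a'+\log(1+b^{-2})$. Then
$$
e^{-E-a'y}\le t_J\le e^{-y^2b^2/2},
$$
so $(yb^2/2)(y-2a'/b^2)\le E$. This forces $y\le2a'/b^2+E/a'$. Therefore $t_J\ge e^{-2E-2(a'/b)^2}=p_*$. ∎

### Proof of Lemma 2

Define $h$ by $e^{\beta'h}=(1-\eta)/\alpha$. Then $h^2=z^2+O(1)$, $\beta'h\le a$ and $\mathcal X=\{g/f>e^{\beta'h}\}$. We will choose $f$ and $x_0\in[h,2h]$ such that
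$$
\mathcal X\subseteq(x_0,\infty),\qquad\text{and}\qquad f(x)\le\phi(x),\quad\frac{g(x)}{f(x)}\le e^{\beta'x}\quad\text{for }x>x_0.\tag{7}
$$
These properties imply
$$
\kappa\le\int_{x_0}^\infty e^{2\beta'x}\phi(x)\,dx=e^{2\beta'^2}\bar\Phi(x_0-2\beta')\le e^{2\beta'x_0-x_0^2/2}\le e^{4a-x_0^2/2}.\tag{8}
$$
In the Gaussian model, $f=\phi$ and $x_0=h$ satisfy (7), and (8) proves the claim.

In the subgaussian model, take $x_0=2h-2(\log h)/h$ and $f\propto e^{-V}$, where
$$
V(x)=\begin{cases}h|x|,&|x|\le x_0,\\ hx_0+(x^2-x_0^2)/2,&|x|>x_0.\end{cases}
$$
Almost everywhere, $V'\le h$ on $(-\infty,x_0]$, and $V'\le x$ on $(-\infty,x]$ for any $x>x_0$. This gives both claims about $g/f$ in (7). For large $h$ we have $\int e^{-V}\ge1/h$ and $x_0\ge3h/2$. So for $|x|\ge x_0$,
$$
f(x)/\phi(x)\le\sqrt{2\pi}\,h\,e^{x_0^2/2-hx_0}\le\sqrt{2\pi}\,h^{-1/2}<1.
$$
Thus (7) holds. Since $x_0^2/2\ge2h^2-4\log h$, (8) gives $\kappa=O(z^4e^{-2z^2})$.

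It remains to check that $f$ is $1$-subgaussian. The even function $\log(f/\phi)$ is convex on $[0,x_0]$ and negative on $[x_0,\infty)$. Hence there is an $x_1$ such that $f\ge\phi$ for $|x|<x_1$ and $f\le\phi$ for $|x|>x_1$. For every $t$, symmetry gives
$$
\int e^{tx}f(x)\,dx-e^{t^2/2}=\int(\cosh tx-\cosh tx_1)\,(f(x)-\phi(x))\,dx\le0.\qquad∎
$$

### Proof of Theorem 4

Let $G_1,G_2,\dots$ be i.i.d. standard normal, and let $G_n^*=\max_{i\le n}G_i$. Put $n_\beta=e^{-\gamma}\sqrt{2\pi/\alpha}\,ze^{z^2/2}$. For $b>0$, let $W_n(b)$ be the integral of the pointwise maximum of the densities $\mathcal N(be_k,I)$, $k\le n$. Then
$$
W_n(b)=\mathbb Ee^{bG_n^*-b^2/2}=n\,\mathbb P\Big(G_1+b>\max_{2\le i\le n}G_i\Big).
$$

*Step 1: An expansion.* We claim that if $n\sim tn_\beta$ for a fixed $t>0$, and $b=\beta+O(\beta^4)$, then
$$
\log(\alpha W_n(b))=\frac{\beta^2}{a}(\log t+o(1)).\tag{9}
$$
Define $y$ by $n\bar\Phi(y)=1$. The relation $\bar\Phi(y)\sim\phi(y)/y$ gives $y=z+(a/2-\gamma+\log t+o(1))/z$. It is classical that $y(G_n^*-y)$ converges in law to the Gumbel distribution, and that its mean converges to $\gamma$ [15]. Hence
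$$
\mathbb EG_n^*=z+\frac{a/2+\log t+o(1)}{z}.
$$
The variable $X=G_n^*-\mathbb EG_n^*$ tends to $0$ in probability and is $1$-subgaussian by Gaussian concentration. So $0\le\mathbb Ee^{bX}-1\le b^2\,\mathbb E[X^2e^{|X|}]=o(b^2)$. Substituting these estimates and $z=a/\beta$ proves (9).

*Step 2: Lower bound.* Fix $t<1$, and take $n=\lfloor tn_\beta\rfloor$ and $b=\beta+\beta^4$. By (9), $\alpha':=1/W_n(b)>\alpha$ for small $\beta$. For any $K\ge n$, one law $R$ dominates $\alpha'\mathcal N(be_k,I)$ for all $k\le n$. Repeat the proof of Lemma 3, making clients honest with probability $\alpha'$. Summing over $k\le n$ gives
$$
L^*\ge(1-\delta)\,n\,\mathbb P(\mathrm{Bin}(M,\alpha')\ge\alpha M).
$$
Let $K\to\infty$ with $\beta$ fixed. Theorem 2 forces $M\to\infty$, so $L^*\ge(1-\delta)n$.

*Step 3: A list for the upper bound.* Fix $t>1$ and take $n=\lceil tn_\beta\rceil$. Let $\widehat R$ be the empirical law of the reported vectors of sample means. Call $\nu\in\mathbb R^K$ *plausible* if
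$$
\widehat R(D)\ge\alpha\,\mathcal N(\nu,I)(D)-\beta^3/n
$$
for every intersection $D$ of at most $n$ open halfspaces. This class has finite VC dimension. With enough clients and pulls, the true $\mu$ is therefore plausible with probability as close to $1$ as desired, under any attack.

For plausible $\nu$ and $\nu'$, the two sides of their bisecting hyperplane give $2\alpha\Phi(\|\nu-\nu'\|_2/2)\le1+2\beta^3$. Since $\alpha>1/2$, the plausible set has diameter $O(1)$ for small $\beta$. It is also closed, hence compact.

Build a list as follows. At step $j$, consider the plausible $\nu$ with $\nu_k\le\max_i\nu_i-\beta$ for every listed $k$, and stop if there are none. Otherwise choose one, $\nu^{(j)}$, whose largest coordinate is as large as possible, and list an arm $k_j$ attaining that coordinate. The listed arms are distinct. At termination, the list contains a $\beta$-optimal arm for every plausible vector.

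*Step 4: The list has at most $n$ arms.* Suppose that $\nu=\nu^{(n+1)}$ exists. The chosen maxima are nonincreasing, so $\nu^{(j)}_{k_j}\ge\nu_{k_j}+\beta$ for all $j\le n$. Define the disjoint sets
$$
D_j=\{x:x_{k_j}-\nu_{k_j}>x_{k_i}-\nu_{k_i}\text{ for all }i\le n,\ i\ne j\}.
$$
Fix $j$. Under $\mathcal N(\nu^{(j)},I)$, write $x_{k_i}-\nu_{k_i}=G_i+d_i$. Then $d_j\ge\beta$ and $\|d\|_2=O(1)$. In particular, only $O(\beta^{-8})$ indices have $d_i>\beta^4$.

Let $b=\beta-\beta^4$. The event that $G_j+b>G_i$ for all $i\ne j$ has probability $W_n(b)/n$. If it occurs and $x\notin D_j$, then some $i\ne j$ with $d_i>\beta^4$ has $G_i+d_i>G_j+b$. In that case $G_i+d_i$ and $G_j+b$ both exceed the other $n-2$ variables $G_l$.

Without the two shifts, this last event has probability $1/\binom n2$. The shifts are bounded, so their likelihood ratio has a bounded fourth moment. By Hölder's inequality, the shifted event has probability $O(n^{-3/2})$. Summing over $i$ and $j$ gives
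$$
1\ge\sum_{j\le n}\widehat R(D_j)\ge\alpha W_n(b)-O(\beta^{-8}n^{-1/2})-\beta^3.
$$
This contradicts (9) for small $\beta$, uniformly in $K$.

Finally, output a uniformly random subset of the list of size $\lfloor(1-\delta)n\rfloor+1$, or the whole list if it is shorter. Each listed arm is kept with probability strictly greater than $1-\delta$, so the algorithm is correct with enough clients and pulls. Thus $L^*\le(1-\delta)n+1$. Letting $t\to1$ in both bounds completes the proof. ∎

## References

[1] A. Saday, İ. Demirel, Y. Yıldırım, and C. Tekin, "Federated multi-armed bandits under Byzantine attacks," arXiv:2205.04134.

[2] C. Shi and C. Shen, "Federated multi-armed bandits," in *Proc. AAAI*, 2021.

[3] J. Altschuler, V.-E. Brunel, and A. Malek, "Best arm identification for contaminated bandits," *J. Mach. Learn. Res.*, 2019.

[4] A. Mitra, H. Hassani, and G. Pappas, "Exploiting heterogeneity in robust federated best-arm identification," arXiv:2109.05700.

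[5] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. STOC*, 2017.

[6] I. Diakonikolas, D. Kane, and A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," in *Proc. STOC*, 2018.

[7] Z. Chen, S. Compton, D. Kane, and J. Li, "High-accuracy list-decodable mean estimation," arXiv:2511.17822.

[8] C. Canonne, S. Hopkins, J. Li, A. Liu, and S. Narayanan, "The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination," in *Proc. FOCS*, 2023.

[9] G. Blanc and G. Valiant, "Adaptive and oblivious statistical adversaries are equivalent," arXiv:2410.13548.

[10] P. Skowron, P. Faliszewski, and A. Slinko, "Achieving fully proportional representation: Approximability results," *Artif. Intell.*, 2015.

[11] X. Chen, B. Fain, L. Lyu, and K. Munagala, "Proportionally fair clustering," in *Proc. ICML*, 2019.

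[12] Y. Luo and C. Gao, "Adaptive robust confidence intervals," arXiv:2410.22647.

[13] Q. Geng, W. Ding, R. Guo, and S. Kumar, "Tight analysis of privacy and utility tradeoff in approximate differential privacy," in *Proc. AISTATS*, 2020.

[14] C. Butucea and Yu. I. Ingster, "Detection of a sparse submatrix of a high-dimensional noisy matrix," *Bernoulli*, 2013.

[15] J. Pickands III, "Moment convergence of sample extremes," *Ann. Math. Statist.*, 1968.
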